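# ON THE NUMBER OF SAMPLING DESIGNS FOR WHICH ONE BAYES ESTIMATOR CAN BE DESIGN-CONSISTENT

Claude

*Autonomous unpublished manuscript*

A Bayes estimator of a finite population mean generally needs a correction to become design-consistent. We ask for how many designs a single prior can make the correction unnecessary. For $K$ randomly generated Poisson designs on $N$ units, we show that the smallest worst-case design error attainable by any prior for count data is of exact order $N^{-1/2}+\min(1,N^{-1}\log K)$. Thus one Bayes estimator can serve all the designs if and only if $\log K=o(N)$. In contrast, as long as $N^{-1}\log K$ stays below a Shannon capacity, the design can be read from the sample labels, and a non-Bayes estimator attains the rate $N^{-1/2}$ without being told which design was used.

**1. Introduction.** In the Bayesian approach of Ericson [1], the prior and the observed values determine the estimator of a finite population mean, and the inclusion probabilities do not enter. Lahiri and Mukherjee [7] showed that the resulting estimators for normal, Bernoulli and Poisson data approach the unweighted sample mean. These estimators are therefore design-consistent under self-weighting designs. For other designs, the authors added a correction involving the survey weights. It is natural to ask when such a correction can be absorbed into the prior.

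For one design it can, by using the weights as a covariate; see Firth and Bennett [2], Little [9], Ghosh [3] and Section 2.2 of Ritov, Bickel, Gamst and Kleijn [13]. But a prior describes the population, and it should not change with the design. In Section 2 we fix a catalog of $K$ possible designs. We give an explicit hierarchical logistic prior whose Bayes estimator is design-consistent for all of them whenever $\log K=o(N)$. This is a Bayesian counterpart of the universal adaptability of Kim et al. [6].

In Section 3 we prove the main result: for a typical catalog, no prior for count data can go further. The closest earlier theorem is due to Robins and Ritov [14]; see also [13]. They use a family of designs so rich that the sample does not reveal which member produced it. No estimator that ignores the inclusion probabilities is then uniformly consistent, and Bayes estimators fail as a special case. Linero [8] and Ritov [12] examine the failure of natural priors in high dimensions, but do not exclude specially constructed ones. Our bound applies to every prior for count data, with no smoothness, exchangeability or hierarchical assumption. It holds even when the sample does reveal the design, and it is sharp. Its proof adapts an argument of Lovett, Wu and Zhang [10] on decision lists to posterior distributions.

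In Section 4 we find the threshold at which the Robins–Ritov obstruction actually begins. It is a positive Shannon capacity. Below it lies a range of exponentially large catalogs on which root-$N$ estimation is easy and every Bayes estimator is inconsistent. We know of no published separation of this kind. All proofs are in the Appendix.

**2. A hierarchical Bayes estimator for many designs.** Let $U=\{1,\ldots,N\}$ and fix an integer $B\ge1$. A population is a fixed vector $y\in\mathcal Y=\{0,\ldots,B\}^N$, with total $T(y)$ and mean $\bar y=T(y)/N$. A Poisson design includes the units in the sample $s$ independently. A *catalog* is a list $p_1,\ldots,p_K$ of Poisson designs, where $K=K_N$. We write $\pi_j=(\pi_{j1},\ldots,\pi_{jN})$ for the inclusion probabilities of $p_j$, and $E_j$ for expectation under $p_j$.

An estimator $\delta(s,y_s)$ is *blind* if it does not depend on the index $j$ of the design in use. It may depend on the catalog. Define

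$$
r_j(\delta)=\max_{y\in\mathcal Y}E_j\min\{1,|\delta-\bar y|\},\qquad R(\delta)=K^{-1}\sum_{j=1}^K r_j(\delta). \tag{2.1}
$$

Then $\max_jr_j(\delta)\to0$ exactly when $\delta-\bar y\to0$ in design probability along every sequence of populations and of designs from the catalogs. In that case we call $\delta$ *design-consistent for the catalog*.

A *count prior* is a probability distribution $\mu$ for a vector $Y\in\{0,1,2,\ldots\}^N$ that has finite mean and gives positive mass to every point of $\mathcal Y$. Its Bayes estimator is

$$
\delta_\mu(s,y_s)=E_\mu[\bar Y\mid Y_s=y_s]. \tag{2.2}
$$

This estimator is blind. It is unchanged if the design index is also given a prior, independent of $Y$. The Bernoulli model of [7] (with $B=1$) and the Poisson model are covered, with any proper hyperprior under which the mean is finite.

Suppose now that $B=1$, that $\pi_{ji}\ge a>0$ for all $j$ and $i$, and that $\log 2K\le N$. Put

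$$
\epsilon=(N^{-1}\log 2K)^{1/4},\qquad \lambda=e^{-N\epsilon^2},\qquad x_{ji}=a(\pi_{ji}^{-1}-1)\in[0,1].
$$

Consider the following three-level model.

(i) $P(M=k)=(1-\lambda)\lambda^k$ for $k=0,1,\ldots$.

(ii) Given $M$, the pairs $(\sigma_l,j_l)$, $l\le M$, are independent and uniform on $\{-1,1\}\times\{1,\ldots,K\}$.

(iii) Given these pairs, the $Y_i$ are independent Bernoulli variables with logits $\theta_i=\epsilon\sum_{l\le M}\sigma_lx_{j_li}$.

THEOREM 2.1. *For every such catalog, the prior* (i)–(iii) *satisfies*

$$
\max_j r_j(\delta_\mu)\le \frac6a\left(\frac{\log 2K}{N}\right)^{1/4}.
$$

REMARK 2.1. The estimator does not try to identify the design. The posterior makes the weighted residuals small for all $K$ sets of weights at once. The argument for this follows the boosting idea of Hébert-Johnson et al. [5], with likelihood as the measure of progress.

**3. The best Bayes estimator and its design risk.** Let $F$ be a nondegenerate distribution on $[a,b]$, where $0<a<b<1$, and let $f$ be its mean. In a *random catalog*, the $KN$ numbers $\pi_{ji}$ are drawn independently from $F$ and then held fixed. The sampling fraction is close to $f\in(0,1)$, as in the limits of [7]. The phrase *with high probability* refers to the draw of the catalog as $N\to\infty$.

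We need two lemmas. Fix $A\subset U$ with $|A|=m$, and write $\Delta(Y)=\{i\notin A:Y_i\ne0\}$. The first lemma shows that an accurate posterior mean cannot draw much of its value from distant populations.

LEMMA 3.1. *Let $m\ge\sqrt N$ and $L\ge2m$. Let $y$ be binary and zero outside $A$, let $p$ be a Poisson design with inclusion probabilities in $[a,b]$, and let $\mu$ be a count prior. Put*

$$
e=E_p\min\{m,|N\delta_\mu-T(y)|\},\qquad \Phi(s)=E_\mu[T(Y)1\{|\Delta(Y)|>L\}\mid Y_s=y_s].
$$

*Then $E_p\min\{m,\Phi(s)\}\le 8e+12m^2/(L\sqrt a)$.*

A *list* is a finite sequence of distinct pairs $(\Delta,u)$, with $\Delta\subset U\setminus A$ and label $u\in\{0,1\}$. Its *winner at* $V\subset U\setminus A$ is the first pair with $\Delta\subset V$, if there is one.

LEMMA 3.2. *Fix a list. For $W\subset U\setminus A$, let $\mathcal L_W$ be the sublist of those pairs $(\Delta,u)$ that have $|\Delta|\le L$ and win at $W\cup\Delta$.*

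(a) *If $V\supset W$ and the winner at $V$ has $|\Delta|\le L$, then it is also the winner of $\mathcal L_W$ at $V$.*

(b) *If $W$ contains each unit of $U\setminus A$ independently with probability $1-b$, then $E|\mathcal L_W|\le(1-b)^{-L}$.*

REMARK 3.1. Lemma 3.2 is a monotone version of Lemma 2.12 in [10]; related counting appears in Park and Pham [11]. We apply it by representing a posterior draw as the winner of a random list. On populations with at most $m$ nonzero values, an accurate Bayes estimator then reduces to about $e^{Cm}$ simple rules. These are too few to distinguish among many more than $e^{Cm}$ unrelated designs.

THEOREM 3.1. *Let $\rho_N=N^{-1/2}+\min(1,N^{-1}\log K)$. There are constants $0<c<C<\infty$, depending only on $F$ and $B$, such that with high probability*

$$
c\rho_N\le\inf_\mu R(\delta_\mu)\le\inf_\mu\max_jr_j(\delta_\mu)\le C\rho_N. \tag{3.1}
$$

*The infima are over all count priors, which may be chosen after the catalog is seen.*

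Hence a Bayes estimator that is design-consistent for a random catalog exists if and only if $\log K=o(N)$. One with risk $O(N^{-1/2})$ exists if and only if $\log K=O(\sqrt N)$.

REMARK 3.2. The lower bound uses only binary populations. Since $R$ depends continuously on the finitely many values of an estimator, the bound also holds for pointwise limits of Bayes estimators.

REMARK 3.3. The prior constructed for the upper bound is artificial. Like a Poisson prior, it gives mass to counts larger than $B$. For binary data and priors confined to $\{0,1\}^N$, Theorem 2.1 and the lower bound still give the exact consistency condition $\log K=o(N)$. We have not determined the exact rate in that smaller class.

**4. Estimators that read the design from the sample.** Let $H(t)=-t\log t-(1-t)\log(1-t)$, and define

$$
C_F=H(f)-\int H\,dF>0.
$$

This is the mutual information between a unit's inclusion probability and its inclusion indicator. Let $\hat\jmath(s)$ maximize $p_j(s)$ over $j$, and define the blind estimator

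$$
\delta^*=N^{-1}\sum_{i\in s}y_i/\pi_{\hat\jmath i}. \tag{4.1}
$$

THEOREM 4.1. *Consider a random catalog.*

(a) *If $\limsup N^{-1}\log K<C_F$, then with high probability $R(\delta^*)\le B/\sqrt{aN}+B/(aN)$.*

(b) *If $\liminf N^{-1}\log K>C_F$, there is $c>0$ such that, with high probability, $R(\delta)\ge c$ for every blind estimator $\delta$.*

The proof uses the random coding argument of Shannon [15] and the soft covering argument of Wyner [16] and Han and Verdú [4]. Combining part (a) with Theorem 3.1 gives the following separation.

COROLLARY 4.1. *For each $\beta\in(0,C_F)$, there are catalogs with $N^{-1}\log K\to\beta$ for which all of the following hold.*

(a) *Under every design, the sample labels identify that design with probability at least $1-N^{-1/2}$.*

(b) $\max_jr_j(\delta^*)=O(N^{-1/2})$.

(c) $\liminf_N\inf_\mu R(\delta_\mu)>0$.

REMARK 4.1. Take binary data and a uniform prior on a common success probability. The Bayes estimator is then within $1/(|s|+2)$ of the sample mean $\bar y_s$ for nonempty $s$. On the catalogs of Corollary 4.1, the correction of [7] with estimated weights, $\delta_\mu-\bar y_s+\delta^*$, is blind and design-consistent. By part (c), no change of count prior can reproduce it, even approximately.

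**5. Concluding remarks.** For a random catalog with $N^{-1}\log K\to\beta$, there are three regimes.

| Growth rate | Consistent Bayes estimator | Consistent blind estimator (average risk) |
|---|---|---|
| $\beta=0$ | exists | exists |
| $0<\beta<C_F$ | does not exist | exists, at rate $N^{-1/2}$ |
| $\beta>C_F$ | does not exist | does not exist |

In the middle regime the data contain the survey weights, but a posterior mean cannot make adequate use of them.

Some restriction on the prior, such as integer values, is needed. A remark in the Appendix shows that priors allowing arbitrarily small fractional values escape the lower bound. The theorem therefore does not cover normal models, nor priors that make the population depend on the design index. Fixed-size designs and structured catalogs remain open.

## APPENDIX

**Proof of Theorem 2.1.** Fix $j$ and $y$. Let $w=((\sigma_l,j_l))_{l\le M}$ denote the hyperparameter, whose prior mass is $\Pi(w)=(1-\lambda)(\lambda/2K)^M$. Write $\psi(\theta)=\log(1+e^\theta)$, and let $\langle\cdot\rangle$ denote posterior expectation. The log-likelihood is $\ell(w)=\sum_{i\in s}\{y_i\theta_i-\psi(\theta_i)\}\le0$. Put

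$$
G(w)=\sum_{i\in s}x_{ji}\{y_i-\psi'(\theta_i)\},\qquad D(w)=\sum_{i\in U}\Big(1-\frac{1\{i\in s\}}{\pi_{ji}}\Big)\{y_i-\psi'(\theta_i)\}.
$$

Then

$$
N(\bar y-\delta_\mu)=\Big\langle\sum_{i\notin s}\{y_i-\psi'(\theta_i)\}\Big\rangle=a^{-1}\langle G\rangle+\langle D\rangle. \tag{A.1}
$$

Appending the pair $(\sigma,j)$ to $w$ is an injective operation, and it multiplies the prior mass by $\lambda/2K$. Since $\psi''\le1/4$, it increases $\ell$ by at least $\sigma\epsilon G(w)-N\epsilon^2/8$. Summing the posterior masses of the extended sequences gives

$$
(\lambda/2K)\,e^{-N\epsilon^2/8}\langle e^{\sigma\epsilon G}\rangle\le1 .
$$

Apply Jensen's inequality for both signs $\sigma$, and use $\log2K=N\epsilon^4\le N\epsilon^2$. This yields $|\langle G\rangle|\le3N\epsilon$.

The term $M=0$ shows that the marginal likelihood is at least $(1-\lambda)2^{-N}$. Also, $N\epsilon^2\ge\sqrt{\log2}$ implies $\sqrt\lambda<2/3$. Hence

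$$
\langle\lambda^{-M/2}\rangle\le 2^N/(1-\sqrt\lambda)\le e^{2N},
$$

and so $\langle M\rangle\le4/\epsilon^2$. Consider the probability distribution $\Pi_0(w)=\frac12(4K)^{-M}$. The Kullback–Leibler divergence of the posterior from $\Pi_0$ is at most

$$
\langle-\log\Pi_0\rangle=\log2+\langle M\rangle\log4K\le9N\epsilon^2.
$$

The variational inequality for this divergence gives, with $\tau=8a\epsilon$,

$$
\tau|\langle D\rangle|\le9N\epsilon^2+\log\sum_w\Pi_0(w)\{e^{\tau D(w)}+e^{-\tau D(w)}\}.
$$

For fixed $w$, $D(w)$ is a sum of independent centered variables with ranges at most $1/a$. Hoeffding's lemma gives $E_je^{\pm\tau D(w)}\le e^{8N\epsilon^2}$. By Jensen's inequality, $\tau E_j|\langle D\rangle|\le18N\epsilon^2$, so $E_j|\langle D\rangle|\le3N\epsilon/a$. The result follows from (A.1). ∎

**Proof of Lemma 3.1.** Write $\hat T(s)=N\delta_\mu(s,y_s)$. Independently of $s$, draw $s_1$ by including each unit with probability $1/L$, and put $s'=s\cup s_1$. Let $h(Y)$ be the number of coordinates in which $Y$ and $y$ differ. Then $Y$ and $y$ agree on $s_1$ with probability $(1-1/L)^{h(Y)}$. Therefore

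$$
\begin{aligned}
&E_\mu[(1-1/L)^{h(Y)}\{T(Y)-T(y)\}\mid Y_s=y_s]\\
&\quad=E_{s_1}[\mu(Y_{s'}=y_{s'}\mid Y_s=y_s)\{\hat T(s')-T(y)\}]\ \ge\ -E_{s_1}\{T(y)-\hat T(s')\}_+ .
\end{aligned}
$$

With $g(Y)=1-(1-1/L)^{h(Y)}$, it follows that

$$
E_\mu[g(Y)\{T(Y)-T(y)\}\mid Y_s=y_s]\le\{\hat T(s)-T(y)\}_++E_{s_1}\{T(y)-\hat T(s')\}_+. \tag{A.2}
$$

If $|\Delta(Y)|>L$, then $g(Y)\ge1/2$ and $T(Y)>L\ge2T(y)$. If $T(Y)<T(y)$, then integrality gives $h(Y)\le T(Y)+T(y)\le2m$, so $g(Y)\le2m/L$. In all cases,

$$
g(Y)\{T(Y)-T(y)\}\ge\tfrac14T(Y)1\{|\Delta(Y)|>L\}-2m^2/L .
$$

Together with (A.2), this gives

$$
\tfrac14\min\{m,\Phi(s)\}\le\min\{m,|\hat T(s)-T(y)|\}+E_{s_1}\{T(y)-\hat T(s')\}_++2m^2/L. \tag{A.3}
$$

The sample $s'$ follows a Poisson design with probabilities $\pi_i+(1-\pi_i)/L$. Its Kullback–Leibler divergence from $p$ is at most $\sum_i(1-\pi_i)/(L^2\pi_i)\le N/(aL^2)$. By Pinsker's inequality and $m\ge\sqrt N$, the total variation distance between the two designs is at most $m/(L\sqrt a)$. Since $\{T(y)-\hat T\}_+$ takes values in $[0,m]$,

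$$
E\{T(y)-\hat T(s')\}_+\le e+m^2/(L\sqrt a).
$$

Taking expectations in (A.3) completes the proof. ∎

**Proof of Lemma 3.2.** If $(\Delta,u)$ wins at $V\supset W$, then $\Delta\subset W\cup\Delta\subset V$. So it also wins at $W\cup\Delta$, and it belongs to $\mathcal L_W$ if $|\Delta|\le L$. This proves (a).

For (b), the law of $W\cup\Delta$ is the conditional law of $W$ given $W\supset\Delta$. A pair can win at $W$ only if $W\supset\Delta$. Thus

$$
P\{(\Delta,u)\text{ wins at }W\cup\Delta\}=(1-b)^{-|\Delta|}P\{(\Delta,u)\text{ wins at }W\}.
$$

Sum over pairs with $|\Delta|\le L$, and note that at most one pair wins at $W$. ∎

**Two superpopulations.** The following construction, of the type used in [14], serves for both lower bounds. Put

$$
\kappa=f\int\pi^{-1}dF(\pi)-1>0,\qquad\gamma=a\kappa/64,\qquad q_\sigma(\pi)=\tfrac12\{1+\sigma a(f/\pi-1)\}.
$$

Then $0<\gamma<1$ and $0<q_\sigma(\pi)<1$ for $\sigma=\pm1$ and $\pi\in[a,b]$.

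Fix $A$ with $|A|=m\ge1$. For $\pi\in[a,b]^N$, let $\mathsf P_\pi$ describe the following experiment.

1. Draw $\sigma$ uniformly from $\{-1,1\}$.
2. For $i\in A$, draw $y_i$ independently from the Bernoulli distribution with mean $q_\sigma(\pi_i)$. Set $y_i=0$ outside $A$.
3. Draw independent uniform variables $\xi_i$ on $[0,1]$, and put $s=\{i:\xi_i\le\pi_i\}$ and $W=\{i\notin A:\xi_i>b\}$.

The data are equivalent to $(d,V)$, where $d=(s\cap A,y_{s\cap A})$ takes $3^m$ values and $V=U\setminus(A\cup s)$. We have $V\supset W$. The set $W$ is independent of $d$, and its law, which is the one in Lemma 3.2(b), does not depend on $\pi$.

Let $\mathsf P=K^{-1}\sum_j\mathsf P_{\pi_j}$, and let $\mathsf P_F$ be the average of $\mathsf P_\pi$ over $\pi\sim F^N$. Since $\int\pi q_\sigma(\pi)\,dF=f/2$ for both signs,

$$
(d,V,W)\text{ is independent of }\sigma\text{ under }\mathsf P_F. \tag{A.4}
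$$

On the other hand, under $\mathsf P_F$ and given $\sigma$, the total $T(y)$ is binomial with parameters $m$ and $(1+\sigma a\kappa)/2$.

Put $\varphi(z)=z_+/(m+z_+)$. This function takes values in $[0,1]$, has Lipschitz constant $1/m$, and has slope at least $1/(4m)$ on $[0,m]$. A monotone coupling of the two binomial laws gives $\mathsf E_F[\sigma\varphi(T(y))]\ge a\kappa/8=8\gamma$. By Hoeffding's inequality, $\mathsf E[\sigma\varphi(T(y))]\ge7\gamma$ outside a set of catalogs of probability at most $e^{-K\gamma^2/2}$. For all remaining catalogs, every blind estimator satisfies

$$
\mathsf E[\sigma\varphi(N\delta)]\ge7\gamma-NR(\delta)/m. \tag{A.5}
$$

**Proof of the lower bound in Theorem 3.1.** First take $y$ uniform on $\{0,1\}^N$. Truncating an estimator to $[0,1]$ does not increase its loss. Given the data, the unsampled total is binomial, and its mean absolute deviation from any number is at least

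$$
\sqrt{(N-|s|)/12}\ \ge\ (N-|s|)/\sqrt{12N}.
$$

Hence, for every estimator and every $j$,

$$
r_j(\delta)\ge(1-b)/\sqrt{12N}. \tag{A.6}
$$

Next define

$$
C_1=\log3+\Big(1+\frac{24}{\gamma\sqrt a}\Big)\log\frac1{1-b},\qquad m=\Big\lfloor\frac{\min(\log K,N)}{2C_1}\Big\rfloor .
$$

If $m<\sqrt N$, then $\rho_N\le(1+4C_1)N^{-1/2}$, and (A.6) suffices. Assume $m\ge\sqrt N$, and put

$$
L=\lceil24m/(\gamma\sqrt a)\rceil,\qquad S=\gamma^{-1}(1-b)^{-L}.
$$

Then $L\ge2m$, $3^mS\le\gamma^{-1}\sqrt K$ and $N\le(\log K)^2$.

*Step 1: a property of the catalog.* Let $\mathcal G$ consist of the functions $g(d,V)$ of the following form. For each $d$ there is a list of at most $S$ pairs, and $g(d,V)$ is the label of its winner at $V$, or $0$ if there is no winner. There are at most $2^{N+1}$ possible pairs, so

$$
\log|\mathcal G|\le(N+2)3^mS\log2=O(\sqrt K\log^2K).
$$

Fix $g\in\mathcal G$ and a value of $W$. As the catalog is drawn, the numbers $\mathsf E_{\pi_j}[\sigma g(d,V)\mid W]$, $j\le K$, are independent and lie in $[-1,1]$. By (A.4), they have mean zero. Their average is $\mathsf E[\sigma g(d,V)\mid W]$. Hoeffding's inequality and a union bound show that

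$$
\mathsf E[\sigma g(d,V)\mid W]\le\gamma\quad\text{for all }g\in\mathcal G\text{ and all values of }W, \tag{A.7}
$$

except with probability at most $2^N|\mathcal G|e^{-K\gamma^2/2}\to0$.

Fix a catalog satisfying (A.5) and (A.7). Neither condition involves a prior. Let $\mu$ be any count prior, and write $R=R(\delta_\mu)$.

*Step 2: the posterior as a random list.* For each $d$ and each $\Delta\subset U\setminus A$, let $\Gamma_{d,\Delta}$ be the event that $Y$ agrees with $d$ on $s\cap A$ and $\Delta(Y)=\Delta$. Define weights

$$
\nu_d(\Delta,0)=m\,\mu(\Gamma_{d,\Delta}),\qquad\nu_d(\Delta,1)=E_\mu[T(Y)1_{\Gamma_{d,\Delta}}].
$$

Attach a standard exponential variable to each pair, independently of one another and of the experiment. For each $d$, list the pairs of positive weight in increasing order of that variable divided by the weight. Let $(\Delta^*,u^*)$ be the winner at $V$ of the list for $d$. It exists because $\nu_d(\varnothing,0)>0$.

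Given the data, the winner is distributed over the pairs with $\Delta\subset V$ in proportion to their weights. Since $y$ vanishes outside $A$, the event $\{Y_s=y_s\}$ is the disjoint union of the $\Gamma_{d,\Delta}$ over $\Delta\subset V$. Consequently,

$$
\mathsf P(u^*=1\mid d,V)=\frac{N\delta_\mu}{m+N\delta_\mu}=\varphi(N\delta_\mu). \tag{A.8}
$$

Moreover, $T(Y)\ge m$ whenever $|\Delta(Y)|>L$, so

$$
\mathsf P(|\Delta^*|>L\mid d,V)\le\min\{1,2\Phi(s)/m\}\le(2/m)\min\{m,\Phi(s)\}.
$$

Apply Lemma 3.1 for each design and population, noting that $e\le Nr_j(\delta_\mu)$, and average. This gives

$$
\mathsf P(|\Delta^*|>L)\le\frac{16NR}m+\frac{24m}{L\sqrt a}\le\frac{16NR}m+\gamma. \tag{A.9}
$$

*Step 3: shortening the list.* Let $\mathcal L_{d,W}$ be the sublist obtained from the list for $d$ as in Lemma 3.2. The set $W$ is independent of $d$ and of the exponential variables. Lemma 3.2(b) and Markov's inequality therefore give

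$$
\mathsf P(|\mathcal L_{d,W}|>S)\le\gamma.
$$

Given $W$ and the exponential variables, define $g\in\mathcal G$ by using $\mathcal L_{d,W}$ if it has at most $S$ pairs, and the empty list otherwise. Conditioning on these variables and applying (A.7) gives $\mathsf E[\sigma g(d,V)]\le\gamma$. By Lemma 3.2(a), $u^*=g(d,V)$ unless $|\Delta^*|>L$ or $|\mathcal L_{d,W}|>S$.

The exponential variables are independent of $\sigma$ and the data. So (A.8) and (A.9) yield

$$
\mathsf E[\sigma\varphi(N\delta_\mu)]=\mathsf E[\sigma u^*]\le3\gamma+16NR/m .
$$

Comparison with (A.5) gives $R\ge4\gamma m/(17N)$. Together with (A.6), this proves the lower bound. ∎

**Proof of the upper bound in Theorem 3.1.** Let $v>0$ be the variance of $F$. Define probability distributions $\omega_k$ on $U$ by $\omega_k(i)\propto1-\pi_{ki}$. Then $\omega_k(i)\le1/\{N(1-b)\}$, and

$$
E_j\,\omega_k(U\setminus s)=\frac{\sum_i(1-\pi_{ki})(1-\pi_{ji})}{\sum_i(1-\pi_{ki})}.
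$$

As the catalog is drawn, this ratio concentrates at $1-f$ if $k\ne j$, and at $1-f+v/(1-f)$ if $k=j$. Apply Hoeffding's inequality first to the catalog and then to the sample, with union bounds over the indices. We obtain $c_0>0$ for which the following holds with high probability when $\log K\le c_0N$. For every $j$, with $p_j$-probability at least $1-2e^{-c_0N}$,

$$
\omega_j(U\setminus s)\ge1-f+3v/4,\qquad\max_{k\ne j}\omega_k(U\setminus s)\le1-f+v/4. \tag{A.10}
$$

If $\log K>c_0N$, the upper bound is trivial because $r_j\le1$. Otherwise, take $L=\lceil C_2\log(KN)\rceil$, where $C_2$ depends only on $F$ and is large enough that

$$
K\Big(\frac{1-f+v/4}{1-f+3v/4}\Big)^L\le\frac1N .
$$

Construct a prior as follows. Draw $J$ uniformly from $\{1,\ldots,K\}$, and then draw units $I_1,\ldots,I_L$ independently from $\omega_J$. Independently of these, draw independent $Z_i\in\{0,\ldots,B\}$ with $P(Z_i=z)\propto N^{-z}$, so that $EZ_i\le4/N$. Set

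$$
Y_i=Z_i+(B+1)\#\{l:I_l=i\}+1\{i=I_1\}\Big\lceil\sum_{h\in U}Z_h(\pi_{Jh}^{-1}-1)\Big\rceil. \tag{A.11}
$$

Then

$$
0\le T(Y)-\sum_iZ_i/\pi_{Ji}\le(B+1)L+1.
$$

For $y\in\mathcal Y$ and $s\ne U$, we have $Y_s=y_s$ exactly when $Z_s=y_s$ and no $I_l$ lies in $s$. Under the posterior, therefore, the unsampled $Z_i$ keep their prior law and are independent of $J$. The posterior probability $\alpha_k$ of $J=k$ is proportional to $\omega_k(U\setminus s)^L$. With $\hat T_k=\sum_{i\in s}y_i/\pi_{ki}$, it follows that

$$
\Big|N\delta_\mu-\sum_k\alpha_k\hat T_k\Big|\le(B+1)L+1+4/a .
$$

On (A.10), $\alpha_j\ge1-1/N$. Also $0\le\hat T_k\le BN/a$, and the Horvitz–Thompson variance formula gives $E_j|\hat T_j-T(y)|\le B\sqrt{N/a}$.

Finally, mix the prior with a small multiple of the uniform distribution on $\mathcal Y$, which makes it a count prior. There are finitely many possible data sets. If the multiple is small enough, the estimator changes by at most $1/N$ for every $s\ne U$, and it is exact for $s=U$. Thus

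$$
\max_jr_j(\delta_\mu)=O\{N^{-1/2}+N^{-1}\log(KN)\}=O(\rho_N).\qquad∎
$$

REMARK A.1. Replace the factor $B+1$ in (A.11) by $1/(2L)$. The selected units now have noninteger values, so the posterior calculation is unchanged, while the term $(B+1)L$ becomes $1/2$. This real-valued prior has risk $O(N^{-1/2})$ throughout $\log K\le c_0N$.

**Proof of Theorem 4.1.** Let $p_0$ be the Poisson design with constant probability $f$, and put $\imath_j(s)=\log\{p_j(s)/p_0(s)\}$. Suppose the catalog is random and $s$ is drawn from $p_j$. Then $\imath_j(s)$ is a sum of $N$ independent bounded terms, each with mean $C_F$. For $k\ne j$, the sample has law $p_0$ and is independent of $\pi_k$, so $Ee^{\imath_k(s)}=1$.

(a) Choose $\eta>0$ with $\log K\le N(C_F-2\eta)$ for large $N$. Consider the rule that selects the first $k$ with $\imath_k(s)>N(C_F-\eta)$. Its error probability, averaged over the catalog and over $j$, is at most

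$$
P\{\imath_j(s)\le N(C_F-\eta)\}+Ke^{-N(C_F-\eta)},
$$

which is exponentially small. For each catalog, $\hat\jmath$ minimizes the error probability averaged over $j$. By Markov's inequality, with high probability,

$$
K^{-1}\sum_jp_j(\hat\jmath\ne j)\le1/N. \tag{A.12}
$$

Part (a) follows because $r_j(\delta^*)\le B/\sqrt{aN}+p_j(\hat\jmath\ne j)$.

(b) Choose $\eta\in(0,1)$ with $\log K\ge N(C_F+3\eta)$ for large $N$. Use the two superpopulations with $m=\lfloor\eta N\rfloor$. Let $Q$ be the law of the data under $\mathsf P_F$; by (A.4), it is also their law given either value of $\sigma$.

Fix $\sigma$, and let $\Lambda_j$ be the density of the data under $\mathsf P_{\pi_j}(\cdot\mid\sigma)$ with respect to $Q$. Under $Q$, the observed values in $A$ are fair coin tosses. Hence $\Lambda_j\le2^me^{\imath_j(s)}$. For fixed data, the $\Lambda_j$ are independent and identically distributed with mean one.

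Split each $\Lambda_j$ at the level $e^\tau$, where $\tau=N(C_F+2\eta)$. Bound the part below this level by its variance and the part above by its mean. Averaging over the catalog and over $Q$, we get

$$
E\Big|K^{-1}\sum_j\Lambda_j-1\Big|\le\sqrt{e^\tau/K}+2P\{\imath_1(s)>N(C_F+\eta)\}\to0,
$$

where $s$ is drawn from $p_1$ in the last probability. With high probability, the two conditional laws of the data under $\mathsf P$ are therefore within total variation distance $\gamma$ of each other. Then $\mathsf E[\sigma\varphi(N\delta)]\le\gamma$ for every blind $\delta$, and (A.5) gives $R(\delta)\ge6\gamma m/N$. ∎

**Proof of Corollary 4.1.** For large $N$, choose a catalog of size $\lceil e^{\beta N}\rceil$ satisfying (3.1) and (A.12). Delete every design with $p_j(\hat\jmath\ne j)>N^{-1/2}$. At most a fraction $N^{-1/2}$ is deleted, and removing competitors does not increase the identification error of a remaining design. This proves (a) and (b). Since $r_j\le1$, the deletion lowers the average risk of any estimator by at most $N^{-1/2}$. This proves (c). ∎
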